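# A short proof of linear time breakpoint searching for the continuous quadratic knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that breakpoint searching solves every feasible, strictly convex, separable quadratic knapsack problem, whatever trial breakpoints are chosen. With medians it needs linearly many arithmetic operations and comparisons. The proof rests on one observation: each trial replaces the problem by one with fewer bounds and exactly the same optimal multipliers. Kiwiel's incremental and decremental algorithms are two ways of storing the reduced problem, so both of his termination theorems follow. Ties and infinite bounds are allowed.

**Keywords** Quadratic knapsack problem · Separable programming · Breakpoint searching · Prune and search

**Mathematics Subject Classification** 65K05 · 90C20 · 90C25

## 1 Introduction

We consider the *continuous quadratic knapsack problem*

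$$P:\quad \min\ f(x):=\tfrac12x^{\mathrm T}Dx-a^{\mathrm T}x\quad\text{s.t.}\quad b^{\mathrm T}x=r,\quad l\le x\le u, \tag{1.1}$$

with data $a,b\in\mathbb R^n$, $r\in\mathbb R$, $D=\operatorname{diag}(d)$, $d>0$, and bounds $l_i\in[-\infty,\infty)$, $u_i\in(-\infty,\infty]$. We assume that $P$ is feasible and write $x^*$ for its solution, which is unique by strict convexity. Arithmetic operations and comparisons have unit cost.

The problem occurs in resource allocation [1], in network flows [8] and in quasi-Newton methods [4]. It reduces to a scalar equation $g(t)=r$, where $g$ is monotone and piecewise linear. Sorting the breakpoints of $g$ gives an $O(n\log n)$ method [8], and testing their medians gives $O(n)$ methods [3,4,10,11]. The details need care: Kiwiel [11, Sect. 9] exhibited small instances on which several published variants cycle or return wrong answers.

The analysis in [11] keeps $g$ fixed and shrinks a bracket around its roots. It partitions the variables into four classes relative to the bracket and derives a formula for $g$ that is valid on the bracket. For each of two update schemes, it then follows the changes of the classes by induction [11, Theorems 4.2 and 5.2].

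We change the problem instead. After each trial, some variables are fixed and some bounds are dropped. The new $g$ agrees with the old one on one side of the trial point, and monotonicity excludes roots of either function on the other side. Thus the whole correctness argument is that *the set of roots never changes*. When no bounds remain, the equation is linear. The algorithms and their complexity bounds are known, and our contribution is this proof. Apart from elementary analysis, it uses only linear time selection [2].

Section 2 derives the scalar equation. Section 3 contains the reduction lemma and the main theorem. Section 4 deduces the two theorems of [11], and Sect. 5 discusses related work.

## 2 Basic properties of the problem

We may take $b>0$. Indeed, a variable with $b_i=0$ can be optimized on its own, and one with $b_i<0$ can be replaced by its negative. For $i\in N:=\{1,\dots,n\}$ and $t\in\mathbb R$, put

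$$y_i(t):=\frac{a_i-tb_i}{d_i},\qquad x_i(t):=\min\{\max[l_i,y_i(t)],u_i\}. \tag{2.1}$$

Then $x(t)$ minimizes $f(x)+t(b^{\mathrm T}x-r)$ over the box $l\le x\le u$. Let

$$g(t):=b^{\mathrm T}x(t),\qquad T_*:=\{t\in\mathbb R: g(t)=r\}. \tag{2.2}$$

Each $x_i(\cdot)$ is continuous and nonincreasing, and hence so is $g$. The following fact is standard (cf. [11, Fact 2.1]).

**Fact 2.1** *The set $T_*$ is nonempty, and $x(t)=x^*$ for every $t\in T_*$.*

*Proof* Let $z$ be feasible. By (2.1), $x(t)\le z$ for large $t$, and $x(t)\ge z$ for large $-t$. So the continuous function $g$ takes the value $b^{\mathrm T}z=r$. If $g(t)=r$, then $x(t)$ is feasible and minimizes over the box a function that equals $f$ on the feasible set. Hence it solves $P$. □

The function $y_i$ meets the bounds $l_i$ and $u_i$ at

$$t_i^l:=\frac{a_i-l_id_i}{b_i}\quad\text{and}\quad t_i^u:=\frac{a_i-u_id_i}{b_i},\qquad\text{where } t_i^u\le t_i^l. \tag{2.3}$$

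An infinite bound gives $t_i^l=\infty$ or $t_i^u=-\infty$. The finite numbers in (2.3) are the *breakpoints*, one for each finite bound. In terms of them,

$$x_i(t)=u_i\ \text{ if } t\le t_i^u,\qquad x_i(t)=y_i(t)\ \text{ if } t_i^u\le t\le t_i^l,\qquad x_i(t)=l_i\ \text{ if } t_i^l\le t. \tag{2.4}$$

## 3 The bound elimination algorithm

We shall modify $P$ in two ways.

- To *drop* a bound is to make it infinite. This discards its breakpoint.
- To *fix* a variable at a bound is to make $x_i(\cdot)$ that constant. This discards both of its bounds, with their breakpoints.

From now on $x(\cdot)$, $g$ and $T_*$ refer to the current problem, and $T$ is the list of its breakpoints, with repetitions. Both operations leave every $x_i(\cdot)$, and hence $g$, nonincreasing.

**Lemma 3.1** *Let $\hat t\in\mathbb R$. Neither of the following reductions, applied to the unfixed variables, changes $T_*$.*

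(a) *If $g(\hat t)>r$, fix $x_i$ at $l_i$ whenever $t_i^l\le\hat t$, and drop $u_i$ whenever $t_i^u\le\hat t<t_i^l$.*

(b) *If $g(\hat t)<r$, fix $x_i$ at $u_i$ whenever $\hat t\le t_i^u$, and drop $l_i$ whenever $t_i^u<\hat t\le t_i^l$.*

*Reduction* (a) *preserves $g$ on $[\hat t,\infty)$ and deletes from $T$ exactly the entries $\le\hat t$. Reduction* (b) *preserves $g$ on $(-\infty,\hat t\,]$ and deletes exactly the entries $\ge\hat t$.*

*Proof* Consider (a), and let $t\ge\hat t$. If $t_i^l\le\hat t$, then $x_i(t)=l_i$ already. If $t_i^u\le\hat t$, then $y_i(t)\le u_i$, so dropping $u_i$ does not affect $x_i(t)$. Hence the old and the new $g$ agree on $[\hat t,\infty)$. Being nonincreasing, both are at least $g(\hat t)>r$ on $(-\infty,\hat t\,]$. They therefore take the value $r$ at the same points. The claim about $T$ follows from $t_i^u\le t_i^l$. For (b), reverse the inequalities and exchange $l$ with $u$. □

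Call an unfixed variable *free* if it has no finite bound. Let $M$ index the free variables, and let $I$ index the other unfixed ones, so that $|I|\le|T|$. For $A\subset N$, put $p(A):=\sum_{i\in A}a_ib_i/d_i$ and $q(A):=\sum_{i\in A}b_i^2/d_i$. Then

$$g(t)=\sum_{i\in I}b_ix_i(t)+(p-tq)+s\qquad\text{for all } t\in\mathbb R, \tag{3.1}$$

where $p:=p(M)$, $q:=q(M)$, and $s$ is the sum of $b_ix_i$ over the fixed variables. We store the current problem as the list $I$, with its data, and the three numbers $p,q,s$. When a variable becomes fixed or free, it leaves $I$ and its term is added to $s$, or to $p$ and $q$.

**Algorithm 3.2**

STEP 0 (*Setup*). Form $T$, $I$, $p$, $q$, and set $s:=0$. If $T=\emptyset$, go to Step 6.

STEP 1 (*Trial point*). Pick an entry $\hat t$ of $T$.

STEP 2 (*Evaluation*). Compute $\hat g:=g(\hat t)$ from (3.1).

STEP 3 (*Root test*). If $\hat g=r$, return $t_*:=\hat t$.

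STEP 4 (*Left reduction*). If $\hat g>r$, apply Lemma 3.1(a).

STEP 5 (*Right reduction*). If $\hat g<r$, apply Lemma 3.1(b).

STEP 6 (*Linear equation*). If $T=\emptyset$, return $t_*:=(p+s-r)/q$. Otherwise go to Step 1.

**Theorem 3.3** *Let $P$ be feasible, with $b,d>0$. For any choices at Step 1, Algorithm 3.2 stops within $2n$ iterations and $O(n^2)$ operations. It returns a point $t_*$ of the original set $T_*$, so that (2.1) with the original data gives $x^*=x(t_*)$.*

*If $\hat t$ is always a median of $T$, the algorithm needs $O(\log n)$ iterations and $O(n)$ operations. If $\hat t$ is drawn uniformly from $T$, these two bounds hold in expectation.*

*Proof* By Lemma 3.1, $T_*$ never changes and each reduction deletes $\hat t$ from $T$. So there are at most $2n$ iterations, and a stop at Step 3 is correct.

At a stop in Step 6 we have $I=\emptyset$, so $g(t)=p+s-tq$. If no reduction was made, then $q=q(N)>0$. Otherwise $g$ equals $r$ on $T_*\ne\emptyset$ but not at the last trial point, so again $q\neq0$. Hence $T_*=\{(p+s-r)/q\}$. Fact 2.1 now gives $x^*$.

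Step 0 and the recovery of $x^*$ cost $O(n)$. An iteration costs $O(|T|)$, since $|I|\le|T|$. This includes finding a median, because the $k$th smallest of $m$ numbers can be found in $O(m)$ operations [2]. The $O(n^2)$ bound follows. A median at least halves $|T|$, so there are at most $1+\log_2 2n$ iterations, and their list sizes sum to at most $4n$.

Finally, an entry of rank $k$ among $m$ leaves at most $\max\{k-1,m-k\}$ entries, and the mean of this number over $k=1,\dots,m$ is at most $3m/4$. With random choices, the expected size of $T$ after $j$ iterations (taken as zero after a stop) is thus at most $2n(3/4)^j$. These bounds sum to $8n$. Iteration $j+1$ occurs with probability at most $\min\{1,2n(3/4)^j\}$, and these bounds sum to $O(\log n)$. □

*Remark 3.4* Lemma 3.1 does not use feasibility. If $l\le u$ but $P$ is infeasible, then $T_*=\emptyset$, so the algorithm ends at Step 6 with $q=0$. A test for $q=0$ before the division therefore detects infeasibility.

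*Example 3.5* Take $n=3$, $d_i=b_i=1$, $a=u=0$, $l=(0,-1,-2)$ and $r=-1$. Kiwiel [11, Example 9.1] uses this instance to show how ties can cause cycling. Here $T=(0,0,0,0,1,2)$ and $g(0)=0>r$. Reduction (a) fixes $x_1=0$ and drops $u_2,u_3$, leaving $g(t)=\max\{-1,-t\}+\max\{-2,-t\}$. Next $g(1)=-2<r$, and reduction (b) drops $l_2,l_3$. This leaves $g(t)=-2t$, so $t_*=\frac12$.

## 4 Incremental and decremental updates

We now restate Algorithms 4.1 and 5.1 of [11] and show that they are implementations of Algorithm 3.2. Both keep two numbers $t_L,t_U$, which determine the sets

$$I_l:=\{i:t_L<t_i^l<t_U\},\qquad I_u:=\{i:t_L<t_i^u<t_U\},$$

in terms of the original breakpoints. Their list $T$ consists of the $t_i^l$, $i\in I_l$, and the $t_i^u$, $i\in I_u$. For a trial point $\hat t$, they use the sets

$$\begin{aligned}
\hat L&:=\{i\in I_l:t_i^l<\hat t\}, & \hat U&:=\{i\in I_u:\hat t<t_i^u\},\\
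\check L&:=\{i\in I_l:t_i^l\le\hat t\}, & \check U&:=\{i\in I_u:\hat t\le t_i^u\},\\
\hat M_l&:=\{i\in I_l\setminus I_u:\hat t\le t_i^l\}, & \hat M_u&:=\{i\in I_u\setminus I_l:t_i^u\le\hat t\},
\end{aligned}$$

and $\hat M:=\hat M_l\cup\hat M_u\cup\{i\in I_l\cap I_u:t_i^u\le\hat t\le t_i^l\}$. Write $s_l(A):=\sum_{i\in A}b_il_i$, $s_u(A):=\sum_{i\in A}b_iu_i$, and $w(A):=(p(A),q(A))$. The pair $(p,q)$ stored by either algorithm is denoted by $w$.

**Algorithm 4.1** Start with $t_L:=-\infty$, $t_U:=\infty$, $s:=0$, and $w$ from the table below, where $M$ indexes the initially free variables. While $T\ne\emptyset$, pick $\hat t$ in $T$, form $(\hat p,\hat q)$ from the table, and compute

$$\hat g:=(\hat p-\hat t\hat q)+s+s_l(\hat L)+s_u(\hat U). \tag{4.1}$$

- If $\hat g=r$, return $t_*:=\hat t$.
- If $\hat g>r$, add $s_l(\check L)$ to $s$, update $w$, and set $t_L:=\hat t$.
- If $\hat g<r$, add $s_u(\check U)$ to $s$, update $w$, and set $t_U:=\hat t$.

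When $T=\emptyset$, return $t_*:=(p+s-r)/q$.

| | Incremental [11, Algorithm 4.1] | Decremental [11, Algorithm 5.1] |
|---|---|---|
| Initial $w$ | $w(M)$ | $w(N)$ |
| $(\hat p,\hat q)$ | $w+w(\hat M)$ | $w-w(\hat L)-w(\hat U)$ |
| New $w$ if $\hat g>r$ | $w+w(\hat M_u)$ | $w-w(\check L)$ |
| New $w$ if $\hat g<r$ | $w+w(\hat M_l)$ | $w-w(\check U)$ |

**Theorem 4.2** (cf. [11, Theorems 4.2 and 5.2]) *All conclusions of Theorem 3.3 hold, under the same assumptions, for both versions of Algorithm 4.1.*

*Proof* Run Algorithm 3.2 with the same trial points. We claim that the two runs have the same $T$ and $s$, that $I_l$ and $I_u$ index the surviving finite lower and upper bounds, and that $w=w(M)$ in the incremental version and $w=w(M\cup I)$ in the decremental one. This holds initially. Suppose it holds before an iteration.

By (2.4), $x_i(\hat t)$ equals $l_i$ on $\hat L$, $u_i$ on $\hat U$, and $y_i(\hat t)$ on the rest of $I$, which is $\hat M$. In both versions $(\hat p,\hat q)=w(M\cup\hat M)$. So (4.1) is the value of (3.1) at $\hat t$, and the runs take the same branch.

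Reduction (a) deletes the breakpoints $\le\hat t$, as does setting $t_L:=\hat t$. It fixes the variables in $\check L$. It frees those that have only an upper bound and lose it, namely those in $\hat M_u$. These are exactly the listed updates of $s$ and $w$. Likewise, reduction (b) fixes $\check U$ and frees $\hat M_l$. This proves the claim.

When $T=\emptyset$ we have $I=\emptyset$, so the returned values agree too. Each iteration takes a bounded number of scans of $I$, so the operation counts carry over. □

*Remark 4.3* By Lemma 3.1, the current $g$ equals the original one on $[t_L,t_U]$, so $\hat g$ is also the original constraint value at $\hat t$. This covers the basic method [11, Algorithm 3.1], which assumes finite bounds, tests the original $g$, and finishes by interpolating between $t_L$ and $t_U$. Indeed, both ends are then finite, since using only one kind of reduction would fix every variable and give $q=0$. The final $g$ is affine, so interpolation returns the same $t_*$.

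## 5 Relations with other methods

Median search with running sums goes back to Brucker [3] and Calamai and Moré [4], and random trial points to Pardalos and Kovoor [13]. The deletion of all entries equal to $\hat t$ and the updates of Sect. 4 are taken from Kiwiel [10,11], who traces the decremental updates to [6,9]. Discarding a constant fraction of the constraints after each test is the prune and search principle of Megiddo [12].

The two operations in Lemma 3.1 also have precedents. Variable fixing is the basis of the method of Bitran and Hax [1]. De Waegenaere and Wielhouwer [7] use median searches to decide which bounds are binding, and finish with a problem in unbounded variables. Patriksson and Strömberg [14, Sect. 3.2] form reduced problems from lower and upper limits on the optimal multiplier.

The closest argument without a bracket that we know is Condat's [5, Lemma 2]. It treats the one-sided equation $\sigma-k\nu+\sum_j(c_j-\nu)_+=\lambda$ with $k\ge1$. There every reduced function is strictly decreasing, so it suffices to retain the unique root. For $P$, the function $g$ may have flat pieces, and a reduction that retains a root could also create false ones. Lemma 3.1 excludes this by preserving all of $T_*$.

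That single invariant replaces the bracket invariant and the endpoint analysis of [11, Remark 3.2], and it shows that the final division is legitimate. Moreover, (3.1) is just the definition of $g$ for the current problem. The two inductions over partitions in [11, Sects. 4 and 5] therefore reduce to reading off which variables become fixed and which become free.
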